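\documentclass{amsart}
\usepackage{amssymb,amsmath,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\supp}[1]{\mathrm{supp}\left(#1\right)}
\newcommand{\minimize}[1]{\underset{#1}{\text{minimize}}~}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
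A convex submodular loss plus a monotone submodular penalty on the support can be minimized in polynomial time over nonnegative vectors. We ask how much of this tractability survives when the model must obey continuous budgets, or must perform well on the worst of several losses. For one nonnegative loss and any positive number of convex budgets, the best approximation ratio achievable in polynomial time is exactly $4/3$. For a least-squares loss it is exactly $(1+\sqrt2)/2$. For the worst of $K$ losses it is exactly $\rho_K=1/(1-(1-1/K)^K)$, and adding one budget raises it to $\rho_{K+1}$. No combination of losses and budgets costs more than $e/(e-1)$. The algorithms are deterministic, never exceed a budget, and use any solver for the unconstrained problem as a black box. The lower bounds are unconditional in the value oracle model. When the numbers of budgets and losses are part of the input, beating $4/3$, $(1+\sqrt2)/2$ or $e/(e-1)$ is NP-hard, even for separable losses and the $\ell_0$ penalty.
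\end{abstract}

\title[Budgeted and robust model selection]{Optimal approximation of budgeted and robust model selection via submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
A fitted model is often judged both by its error and by which parameters it uses. The two criteria can be combined in one problem:
\begin{align}
\minimize{\x\geq 0} f(\x)+g(\supp{\x}).\tag{P}\label{eq:P}
\end{align}
Here $f$ is a loss and the set function $g$ prices the nonzero entries of $\x$. The problem is NP-hard in general. Bunton and Tabuada \cite{BT} showed that it is solvable in polynomial time when $f$ is convex and submodular and $g$ is monotone and submodular. Related results for linear $g$ appear in \cite{AG,HGP}.

Applications usually ask for more. The parameters may consume resources, and the same model may have to serve several data sets. These requirements lead to:
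\begin{align}
\begin{array}{cl}
\minimize{\x\in[0,1]^n} & \Phi(\x):=\displaystyle\max_{1\le j\le K} f_j(\x)+g(\supp{\x})\\[2mm]
\text{subject to} & W_l(\x)\le B_l,\quad l=1,\dots,L.
\end{array}\tag{RB}\label{eq:RB}
\end{align}
For any fixed Lagrange multipliers, \eqref{eq:RB} reduces to \eqref{eq:P}. We ask how well \eqref{eq:RB} itself can be solved.

For one budget and a separable loss, \cite[Section 5]{BT} computes the Lagrangian minimizers for all multipliers at once, following \cite{NKA,SJ}. This solves the problem for the particular budgets that these minimizers exhaust. For other budgets, the feasible Lagrangian minimizers can be arbitrarily poor. Take $n=1$, $f(x)=1-x$, $g(\{1\})=\gamma<1/2$ and the budget $x\le 1-\gamma$. Every Lagrangian minimizer is $0$ or $1$. The feasible one costs $1$, while the optimum is $2\gamma$. The robust problems of \cite[Section 6]{BT} are also different from \eqref{eq:RB}: there the player who pays for the support moves last, whereas here that player must commit first.

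The literature on set functions suggests a negative answer. Submodular minimization under one cardinality constraint admits no constant ratio \cite{SF}, and the constant-factor guarantees for budgeted cuts in \cite{HKPS} exceed the budget. The ratios in \cite{Iyer} for minimizing a maximum of submodular functions grow with $K$ or with $n$. A near-optimal \emph{distribution} over models can be computed from a solver for \eqref{eq:P} \cite{CLSS}, but its mean pays for the union of all the supports. Other guarantees for mixed problems concern a single unconstrained loss \cite{EJ}, or are additive and depend on the rank of the data \cite{AAE}. We know of no earlier constant ratio for \eqref{eq:RB}, even when $K=L=1$.

We show that convexity and submodularity together give small constants. Submodularity lets us arrange a near-optimal distribution along a chain. Convexity then lets us average the lower part of the chain, and this average pays for only one support. Throughout, we write:
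\begin{align*}
\rho_m=\frac{1}{1-(1-1/m)^m},\qquad \rho_1=1,\quad\rho_2=\frac43,\quad\rho_3=\frac{27}{19},\quad\rho_m\uparrow\frac{e}{e-1}.
\end{align*}
Our contributions are the following:
\begin{enumerate}[label=(\roman*)]
\item We approximate \eqref{eq:RB} within $\rho_{K+L}<e/(e-1)$, with no violation of the budgets;
\item For one loss we obtain $4/3$ whatever the number of budgets, and $(1+\sqrt2)/2$ for least squares;
\item We prove matching value oracle lower bounds whenever $K=1$ or $L\le1$;
\item We prove that the three constants $4/3$, $(1+\sqrt2)/2$ and $e/(e-1)$ are NP-hard to improve on explicit $\ell_0$-regularized instances.
\end{enumerate}

Several tools are borrowed. The rearrangement into a chain is classical \cite{Lorentz} and underlies Bach's theory of continuous submodularity \cite{Bach}. Drawing a threshold from a subinterval of $[0,1]$ is Goemans' device for prize-collecting problems \cite{Goemans}, and the numbers $\rho_m$ are familiar from randomized ski rental \cite{KMMO}. The lower bounds combine hidden-set functions of the kind used in \cite{SF}, or the hypergraphs of \cite{GL}, in a layered construction.

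\section{Submodular Functions and Chains}
We order $\R^n$ coordinatewise and write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A function $h$ on a product of intervals is \emph{submodular} if:
\begin{align*}
h(\x)+h(\x')\ge h(\x\vee\x')+h(\x\wedge\x')\quad\text{for all }\x,\x'.
\end{align*}
It is \emph{monotone} if $\x\le\x'$ implies $h(\x)\le h(\x')$. For set functions the same definitions apply with union, intersection and inclusion. On $\R^n_{\ge0}$, the map $\supp{\x}=\{v:\x_v\neq0\}$ sends $\vee$ to union and $\wedge$ to intersection. Hence $\x\mapsto g(\supp{\x})$ is monotone and submodular whenever $g$ is.

Let $\X$ be a random vector that takes $N$ values. Its \emph{rearrangement} is defined for $\theta\in(0,1]$ by:
\begin{align}
\X^\uparrow(\theta)_v=\min\{a:\Pr[\X_v\le a]\ge\theta\},\qquad v=1,\dots,n.\label{eq:quantile}
\end{align}
This is a nondecreasing, left-continuous step function with at most $nN$ values. We regard $\X^\uparrow$ as a random vector by taking $\theta$ uniform. Each of its coordinates has the same law as the corresponding coordinate of $\X$.

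\begin{lemma}[\cite{Lorentz,Bach}]\label{lem:uncross}
For every submodular $h$, we have $\E h(\X^\uparrow)\le\E h(\X)$.
\end{lemma}
\begin{proof}
The distributions with the same one-dimensional marginals as $\X$ live on a finite grid and form a polytope. Among those that minimize $\E h$, choose one that maximizes the expectation of $(\sum_v\x_v)^2$. Suppose it has incomparable atoms $\x$ and $\x'$. Moving a small equal mass from these atoms to $\x\vee\x'$ and $\x\wedge\x'$ preserves the marginals and does not increase $\E h$. It strictly increases the second expectation, a contradiction. The atoms therefore form a chain, and the only such distribution with these marginals is that of $\X^\uparrow$.
\end{proof}

\section{Problem Formulation}
We work on $[0,1]^n$, which covers any box with lower corner $0$ after rescaling.

\begin{assumptions}
The data of \eqref{eq:RB} satisfy the following:
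\begin{enumerate}
\item Each loss $f_j$ is continuous, nonnegative, convex and submodular;
\item The penalty $g$ is monotone and submodular, with $g(\emptyset)=0$;
\item Each $W_l$ is continuous, monotone, convex and submodular, with $W_l(0)=0<B_l$.
\end{enumerate}
\end{assumptions}

Assumption 3 holds for any sum of continuous, convex, increasing functions of single coordinates that vanish at $0$. In particular it holds for linear packing constraints. A \emph{least-squares loss} is a function $\|\D\x-\bb\|_2^2$, given by rational $\D$ and $\bb$, such that $\D^T\D$ has nonpositive off-diagonal entries. These losses satisfy Assumption 1. The function $\Phi$ is lower semicontinuous and $0$ is feasible, so \eqref{eq:RB} has a minimum, denoted $\OPT$.

We assume that all the functions can be evaluated, and that we know a number $U\ge1$ bounding $\Phi$ and each $W_l/B_l$ on the box. A \emph{solver for \eqref{eq:P}} takes $\eta>0$ and a nonnegative combination $f$ of the $f_j$ and $W_l$. It returns a point that minimizes $f(\x)+g(\supp{\x})$ over the box to within $\eta$. By \cite[Section 4]{BT}, such a solver is obtained by combining polynomial-time routines for convex and submodular minimization. Below, ``polynomial'' means polynomial in $n$, $K$, $L$, $\log(U/\epsilon)$ and the encoding length of the data.

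\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold and let $\epsilon\in(0,1)$. A deterministic algorithm, using polynomial time and polynomially many calls to a solver for \eqref{eq:P}, finds a feasible $\x$ with $\Phi(\x)\le r\,(\OPT+\epsilon)$, where:
\begin{enumerate}[label=(\alph*)]
\item $r=\rho_{K+L}$ in general;
\item $r=\rho_{K+1}$, for any $L$, if $K=1$ or if all the losses are nonincreasing;
\item $r=(1+\sqrt2)/2$, for any $L$, if $K=1$ and the loss is a least-squares loss.
\end{enumerate}
\end{theorem}

Sections \ref{sec:relax}--\ref{sec:budget} prove this theorem. Section \ref{sec:lower} shows that every ratio in the following table is optimal.
\begin{center}
\begin{tabular}{llc}
\hline
Losses & Budgets & Optimal ratio\\ \hline
one least-squares loss & any $L\ge1$ & $(1+\sqrt2)/2$\\
one loss & any $L\ge1$ & $4/3$\\
$K$ losses, or $K$ least-squares losses & $L=0$ & $\rho_K$\\
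$K$ losses & $L=1$ & $\rho_{K+1}$\\
$K$ nonincreasing losses & any $L\ge1$ & $\rho_{K+1}$\\
arbitrarily many losses & any $L\ge0$ & $e/(e-1)$\\ \hline
\end{tabular}
\end{center}

\section{Solving a Relaxed Problem}\label{sec:relax}
In this section we allow the model to be random, and show that a near-optimal random model can be placed on a short chain. We then describe the step common to all of our roundings.

\subsection{The Relaxation}
Let $\X$ take finitely many values in $[0,1]^n$. We call $\X$ \emph{feasible} if $\E W_l(\X)\le B_l$ for all $l$. Its \emph{cost} is $F+G$, where:
\begin{align*}
F=\max_j\E f_j(\X),\qquad G=\E g(\supp{\X}).
\end{align*}

\begin{lemma}\label{lem:chain}
With polynomial time and polynomially many solver calls, we can find a feasible $\X$ of cost at most $\OPT+\epsilon$ whose values form a chain of at most $K+L$ points.
\end{lemma}
\begin{proof}
A standard cutting-plane argument, given in Appendix \ref{apdx}, yields a feasible random vector of cost at most $\OPT+\epsilon$ with polynomially many values. By Lemma \ref{lem:uncross}, its rearrangement is feasible and costs no more. Let $\x^1\le\dots\le\x^N$ be the values of the rearrangement. Minimize $\zeta$ over $(\mathbf p,\zeta)\in\R^{N}_{\ge0}\times\R$ subject to:
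\begin{align*}
\sum_ip_i=1,\qquad\sum_ip_i\big(f_j(\x^i)+g(\mathrm{supp}(\x^i))\big)\le\zeta\ \text{ for all }j,\qquad\sum_ip_iW_l(\x^i)\le B_l\ \text{ for all }l.
\end{align*}
At an optimal vertex, $N+1$ independent constraints are tight. At most $K+L+1$ of these are displayed above, so at least $N-K-L$ of the $p_i$ vanish. This $\mathbf p$ is the required distribution.
\end{proof}

\subsection{Cutting the Chain}
Let $\X$ be feasible and take the values $\x^1\le\dots\le\x^N$ with probabilities $p_i>0$. Put $t_i=p_1+\dots+p_i$, with $t_0=0$. For $\theta\in(t_{i-1},t_i]$, write $i(\theta)=i$ and $\X(\theta)=\x^i$.

Every point $\y$ with $0\le\y\le\E\X$ is feasible for \eqref{eq:RB}, because:
\begin{align}
W_l(\y)\le W_l(\E\X)\le\E W_l(\X)\le B_l.\label{eq:feas}
\end{align}
For each $i$ we will build such a point with support contained in $\supp{\x^i}$, and return the best of these $N$ candidates. To prove a ratio $r\ge1$, we bound the expected cost of candidate $i(\theta)$ when $\theta$ is uniform on $(1-1/r,1]$. The expected penalty is always at most:
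\begin{align}
r\int_{1-1/r}^1g(\supp{\X(\theta)})\,d\theta\le rG.\label{eq:penalty}
\end{align}
It will therefore suffice to bound the expected loss by $rF$. The next lemma is the source of the constants $\rho_m$.

\begin{lemma}\label{lem:amgm}
Let $T\subset(0,1]$ contain $1$ and have at most $m$ elements, and let $\lceil\theta\rceil_T=\min\{t\in T:t\ge\theta\}$. Then:
\begin{align*}
\int_{1-1/\rho_m}^1\frac{d\theta}{\lceil\theta\rceil_T}\le1.
\end{align*}
\end{lemma}
\begin{proof}
Let $u_0=1-1/\rho_m=(1-1/m)^m$. List the elements of $T$ that exceed $u_0$ as $u_1\le\dots\le u_m=1$, repeating $1$ if necessary. The integral equals $\sum_{i=1}^m(1-u_{i-1}/u_i)$. The $m$ ratios $u_{i-1}/u_i$ have product $u_0$. By the inequality of arithmetic and geometric means, their sum is at least $m\,u_0^{1/m}=m-1$.
\end{proof}

\section{Robust Optimization}
A single point of the chain may be very poor for one of the losses. Our first rounding protects all the losses at once by averaging an initial segment:
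\begin{align*}
\y^i=\frac1{t_i}\sum_{h\le i}p_h\x^h.
\end{align*}

\begin{proposition}\label{prop:condition}
If the chain has at most $m$ points, then every $\y^i$ is feasible and $\min_i\Phi(\y^i)\le\rho_m(F+G)$.
\end{proposition}
\begin{proof}
We have $0\le\y^i\le\x^i$, so $\supp{\y^i}\subseteq\supp{\x^i}$. The mean $\E\X$ is a convex combination of $\y^i$ and points above $\x^i$. Hence $\y^i\le\E\X$, and \eqref{eq:feas} applies. By convexity and nonnegativity, for every $j$:
\begin{align*}
f_j(\y^i)\le\frac1{t_i}\sum_{h\le i}p_hf_j(\x^h)\le\frac F{t_i}.
\end{align*}
For $T=\{t_1,\dots,t_N\}$ we have $t_{i(\theta)}=\lceil\theta\rceil_T$. Let $\theta$ be uniform on $(1-1/\rho_m,1]$, so that its density is $\rho_m$. By Lemma \ref{lem:amgm}, the expectation of $\max_jf_j(\y^{i(\theta)})$ is at most $\rho_mF$. Adding \eqref{eq:penalty} completes the proof.
\end{proof}

\section{Constrained Optimization}\label{sec:budget}
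With many budgets the chain may be long, and Proposition \ref{prop:condition} gives only $e/(e-1)$. Our second rounding removes the dependence on the length. It moves the mass above $\x^i$ down to $\x^i$:
\begin{align*}
\z^i=\E[\X\wedge\x^i].
\end{align*}
Since $0\le\z^i\le\E\X$ and $\z^i\le\x^i$, this point is feasible and its support lies in $\supp{\x^i}$.

\subsection{Convex Losses}
\begin{proposition}\label{prop:truncate}
If $f_j(\x^1)\ge\dots\ge f_j(\x^N)$ for every $j$, then $\min_i\Phi(\z^i)\le\rho_{K+1}(F+G)$.
\end{proposition}
\begin{proof}
The function $\theta\mapsto f_j(\X(\theta))$ is nonnegative and nonincreasing, so it is a combination of steps:
\begin{align*}
f_j(\X(\theta))=\sum_{h=1}^Nw_{jh}\frac{1[\theta\le t_h]}{t_h},\qquad w_{jh}\ge0,\qquad\sum_hw_{jh}=\E f_j(\X)\le F.
\end{align*}
Increase $w_{jN}$ until the weights sum to $F$. Let $T_1,\dots,T_K$ be independent, with $T_j=t_h$ with probability $w_{jh}/F$. (If $F=0$, take $T_j=1$.) Then $f_j(\X(\theta))\le F\,\E\big[1[\theta\le T_j]/T_j\big]$ for every $\theta$.

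Fix $\theta$. Since $\z^{i(\theta)}=\int_0^1\X(\min\{\sigma,\theta\})\,d\sigma$, convexity gives:
\begin{align*}
f_j(\z^{i(\theta)})\le F\,\E\int_0^1\frac{1[\min\{\sigma,\theta\}\le T_j]}{T_j}\,d\sigma.
\end{align*}
The integral equals $1/T_j$ if $\theta\le T_j$, and equals $1$ otherwise. In both cases it is at most $1/\lceil\theta\rceil_T$, where $T=\{T_1,\dots,T_K,1\}$. This bound does not depend on $j$, so:
\begin{align*}
\max_jf_j(\z^{i(\theta)})\le F\,\E\big[1/\lceil\theta\rceil_T\big].
\end{align*}
Now let $\theta$ be uniform on $(1-1/\rho_{K+1},1]$ and apply Lemma \ref{lem:amgm} to each realization of $T$. The expected loss is at most $\rho_{K+1}F$, and \eqref{eq:penalty} bounds the penalty.
\end{proof}

\subsection{Least-Squares Losses}
Let $K=1$ and $f(\x)=\|\D\x-\bb\|_2^2$. This function is nonnegative, convex and submodular on all of $\R^n$. We improve on $4/3$ by refitting the chain so that its increments become orthogonal. The new chain may leave the box or exceed a budget in expectation. This is harmless: its mean is unchanged, so the candidates $\z^i$ built from it are still feasible by \eqref{eq:feas}.

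\begin{lemma}\label{lem:orth}
In polynomial time we can replace $\X$ by a random vector on a chain $\x^1\le\dots\le\x^N$ in $\R^n_{\ge0}$, with the same mean and no larger $F$ or $G$, such that the following holds. With $\x^0=0$ and $\dd^i=\x^i-\x^{i-1}$, the vectors $\D\dd^1,\dots,\D\dd^N$ are pairwise orthogonal.
\end{lemma}
\begin{proof}
For the given chain, let $C_i=\{\uu\ge0:\supp{\uu}\subseteq\supp{\x^i}\}$. Solve the convex quadratic program:
\begin{align*}
\minimize{\uu^i\in C_i}\sum_ip_if(\uu^i)\quad\text{subject to}\quad\sum_ip_i\uu^i=\E\X.
\end{align*}
The given chain is feasible for this program and the objective is nonnegative. An optimum therefore exists, has value at most $F$, and can be computed in polynomial time \cite{KTK}. The constraints are polyhedral, so there is a multiplier $\boldsymbol\xi\in\R^n$ such that each $\uu^i$ minimizes $\Lambda(\uu)=f(\uu)+\boldsymbol\xi^T\uu$ over $C_i$.

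Let $\mathbf Y$ equal $\uu^i$ with probability $p_i$. The new random vector is $\mathbf Y^\uparrow$. It has mean $\E\X$, and $\E f(\mathbf Y^\uparrow)\le F$ by Lemma \ref{lem:uncross}. If $v\notin\supp{\x^i}$, then $\uu^h_v=0$ for all $h\le i$, so $\Pr[\mathbf Y_v=0]\ge t_i$. By \eqref{eq:quantile}, it follows that $\mathbf Y^\uparrow(\theta)\in C_{i(\theta)}$. Thus $G$ does not increase, and:
\begin{align*}
\Lambda(\mathbf Y^\uparrow(\theta))\ge\Lambda(\uu^{i(\theta)})\quad\text{for all }\theta\in(0,1].
\end{align*}
Lemma \ref{lem:uncross}, applied to $\Lambda$, gives the opposite inequality for the integrals of the two sides. Both sides are left-continuous step functions, so they agree everywhere. Each $\mathbf Y^\uparrow(\theta)$ therefore minimizes $\Lambda$ over $C_{i(\theta)}$. In particular, $\nabla\Lambda(\mathbf Y^\uparrow(\theta))$ vanishes on the support of $\mathbf Y^\uparrow(\theta)$.

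Rename the values of $\mathbf Y^\uparrow$ as $\x^1\le\dots\le\x^N$, and let $1\le h<i$. The support of $\dd^h$ lies in the supports of both $\x^{i-1}$ and $\x^i$. Hence:
\begin{align*}
0=(\dd^h)^T\big(\nabla\Lambda(\x^i)-\nabla\Lambda(\x^{i-1})\big)=2(\D\dd^h)^T(\D\dd^i).
\end{align*}
\end{proof}

The constant for least squares comes from the following bound, which is attained at $s=\sqrt2-1$:
\begin{align}
\frac{s(1-s)}{1+s}=3-(1+s)-\frac2{1+s}\le3-2\sqrt2=1-\frac{2}{1+\sqrt2},\qquad s\in[0,1].\label{eq:silver}
\end{align}

\begin{proposition}\label{prop:ls}
For the chain of Lemma \ref{lem:orth} and $r=(1+\sqrt2)/2$, we have $\min_i\Phi(\z^i)\le r(F+G)$.
\end{proposition}
\begin{proof}
Let $\alpha_i=\|\D\dd^i\|_2$ and $\beta_i=\bb^T\D\dd^i/\alpha_i$, with $\beta_i=0$ if $\alpha_i=0$. By orthogonality and Bessel's inequality, for all real $w_1,\dots,w_N$:
\begin{align*}
f\Big(\sum_iw_i\dd^i\Big)=R+\sum_i(w_i\alpha_i-\beta_i)^2,\qquad R=\|\bb\|_2^2-\sum_i\beta_i^2\ge0.
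\end{align*}
The increment $\dd^i$ is present in $\X$ with probability $s_i=1-t_{i-1}$, and $\z^h=\sum_{i\le h}s_i\dd^i$. If $\theta$ is uniform on $(1-1/r,1]$, then $i(\theta)\ge i$ with probability $q_i=\min\{1,rs_i\}$. Therefore:
\begin{align*}
F&=R+\sum_i\big[s_i(\alpha_i-\beta_i)^2+(1-s_i)\beta_i^2\big],\\
\E f(\z^{i(\theta)})&=R+\sum_i\big[q_i(s_i\alpha_i-\beta_i)^2+(1-q_i)\beta_i^2\big].
\end{align*}
We compare the sums term by term and drop the index. If $q=1$, the second bracket is at most the first, by convexity. If $q=rs$, then $r$ times the first bracket minus the second equals:
\begin{align*}
(r-1)\beta^2+rs(1-s)\big[(1+s)\alpha^2-2\alpha\beta\big]\ge r\beta^2\Big(1-\frac1r-\frac{s(1-s)}{1+s}\Big)\ge0,
\end{align*}
where we first minimized over $\alpha$ and then used \eqref{eq:silver}. The expected loss is thus at most $rF$, and \eqref{eq:penalty} bounds the penalty.
\end{proof}

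We can now assemble the main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Compute the chain of Lemma \ref{lem:chain}, for which $F+G\le\OPT+\epsilon$. Part (a) follows from Proposition \ref{prop:condition}. Part (c) follows from Lemma \ref{lem:orth} and Proposition \ref{prop:ls}. For nonincreasing losses, part (b) is Proposition \ref{prop:truncate}.

It remains to treat one arbitrary loss $f$. Whenever $f(\x^{i+1})>f(\x^i)$, delete $\x^{i+1}$ and give its probability to $\x^i$. This preserves feasibility and does not increase the cost, since $g$ and the $W_l$ are monotone. After fewer than $N$ deletions, Proposition \ref{prop:truncate} applies.
\end{proof}

\begin{remark}
The cost of the chain, less $\epsilon$, is a lower bound on $\OPT$. Each run therefore certifies the quality of its own output.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}
We first describe a layered instance that produces the ratio $\rho_m$. We then realize its layers in two ways, once with a hidden set and once with a hypergraph. For a finite set $V$, we write $\mu(S)=|S|/|V|$ for $S\subseteq V$, and $\avg$ for an arithmetic mean.

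\subsection{A Layered Instance}
Fix a small $\delta>0$. A \emph{block} consists of a set $V$ of coordinates and nonnegative functions $\varphi$ on $[0,1]^V$ and $h$ on $2^V$. We say that the block is:
\begin{itemize}
\item \emph{$s$-divisible} if some $\y$, called a witness, has $\varphi(\y)\le1-s+\delta$ and $h(\supp{\y})\le s+\delta$;
\item \emph{indivisible} if every $\y$ has $\varphi(\y)\ge1-\delta$ or $h(\supp{\y})\ge1-\delta$.
\end{itemize}
Let $m\ge2$ and $\tau_j=(1-1/m)^{m-j}$ for $j=1,\dots,m$. Given $m-1$ blocks on disjoint sets of coordinates, define:
\begin{align*}
\Psi(\y^1,\dots,\y^{m-1})=\max\Big\{1,\ \max_{j<m}\frac{\varphi_j(\y^j)}{\tau_j}\Big\}+\sum_{j<m}\frac{h_j(\mathrm{supp}(\y^j))}{m\tau_j}.
\end{align*}

\begin{lemma}\label{lem:layers}
If all blocks are indivisible, then $\Psi\ge(1-\delta)/\tau_1$ everywhere. If block $j$ is $(1-\tau_j)$-divisible for every $j$, then $\Psi\le(1/\rho_m+2\delta)/\tau_1$ at the witnesses.
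\end{lemma}
\begin{proof}
The weights telescope, since $1/(m\tau_j)=1/\tau_j-1/\tau_{j+1}$. For the first claim, let $j$ be the first index with $h_j(\mathrm{supp}(\y^j))<1-\delta$, or let $j=m$ if there is none. The maximum in $\Psi$ is at least $(1-\delta)/\tau_j$. The blocks before $j$ contribute at least $(1-\delta)(1/\tau_1-1/\tau_j)$ to the sum.

At the witnesses, the maximum is at most $1+\delta/\tau_1$, and the sum is at most:
\begin{align*}
\sum_{j<m}\frac{1-\tau_j+\delta}{m\tau_j}\le\frac1{\tau_1}-1-\frac{m-1}m+\frac\delta{\tau_1}.
\end{align*}
The second claim follows because $1-\tau_1(m-1)/m=1/\rho_m$.
\end{proof}

\subsection{Value Oracle Lower Bounds}
In the next theorem the losses and budgets are explicit, and $g$ is available through its values. The algorithm may use randomness and unlimited computation.

\begin{theorem}\label{thm:oracle}
Fix $\gamma\in(0,1)$ and one of the following classes of instances, with its ratio $r$:
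\begin{enumerate}[label=(\alph*)]
\item $K\ge2$ separable least-squares losses and no budget, with $r=\rho_K$;
\item $K\ge1$ nonincreasing affine losses and one linear budget, with $r=\rho_{K+1}$;
\item one loss proportional to $\|\x-\one\|_2^2$ and one budget $\sum_v\x_v\le B$, with $r=(1+\sqrt2)/2$.
\end{enumerate}
There is $c>0$ such that the following holds for infinitely many $n$. For every algorithm that makes at most $e^{cn}$ queries, there is an instance on which it returns a feasible $\x$ with $\Phi(\x)\le(r-\gamma)\OPT+c$ with probability at most $e^{-cn}$.
\end{theorem}
\begin{proof}
Let $s\in(0,1)$ be rational, let $|V|=N$ with $sN$ an integer, and let $R$ be a uniformly random subset of $V$ of size $sN$. Define the \emph{null} and \emph{planted} functions:
\begin{align*}
h_0(S)=\min\Big\{1,\frac{\mu(S)}\delta\Big\},\qquad h_R(S)=\min\Big\{1,\ \frac{\mu(S\setminus R)}\delta+\min\Big\{\frac{\mu(S\cap R)}\delta,\ s+\delta\Big\}\Big\}.
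\end{align*}
Both satisfy Assumption 2, which is preserved by sums and by truncation at a positive constant. If $h_R(S)\ne h_0(S)$, then $\mu(S\cap R)>\delta(s+\delta)$ and $\mu(S\setminus R)<\delta(1-s-\delta)$. In that case:
\begin{align*}
\mu(S\cap R)-s\mu(S)=(1-s)\mu(S\cap R)-s\mu(S\setminus R)>\delta^2.
\end{align*}
For a fixed $S$, Hoeffding's inequality for sampling without replacement \cite{Hoeffding} bounds the probability of this event by $e^{-2\delta^4N}$.

Each instance below has a constant number of blocks of size $N$. Its null version uses $h_0$ in every block, and its planted version uses independent functions $h_R$. Fix the random bits of the algorithm and run it on the null version. For small $c$ and large $N$, a union bound shows that with probability at least $1-e^{-cn}$ the two penalties agree on all queried sets and on the support of the output. The algorithm then returns the same point on the planted version. If this point is feasible, its cost is at least the null optimum. By averaging, the same probability bound holds for some fixed planted instance. It therefore suffices to separate the null and planted optima by constants whose ratio tends to $r$.

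(a) Take $m=K$. In block $j$, use $s=1-\tau_j$ and $\varphi_j(\y)=\avg_v(1-\y_v)^2$. The losses are the functions $\varphi_j/\tau_j$ and the constant $1$, and the penalty is the sum in $\Psi$. Thus $\Phi=\Psi$. A planted block is $s$-divisible, with witness $\one_R$. A null block is indivisible: either $\mu(\supp{\y})\ge\delta$ and $h_0(\supp{\y})=1$, or $\varphi_j(\y)\ge1-\delta$. Lemma \ref{lem:layers} gives a ratio tending to $\rho_K$ as $\delta\to0$.

(b) Take $m=K+1$, the same penalty, and $\varphi_j(\y)=1-\avg_v\y_v$. The blocks are divisible or indivisible as before. Use only the $K$ losses $\varphi_j/\tau_j$, and impose the budget $\avg_v\y^1_v\le1-\tau_1$. The budget forces $\varphi_1/\tau_1\ge1$, so $\Phi=\Psi$ on the feasible set. The witnesses are feasible, and Lemma \ref{lem:layers} applies again.

(c) Use one block and put $a=1/(1+s)$, so that $1-as=a$. Take the loss $\avg_v(1-\x_v)^2$, the budget $\avg_v\x_v\le as$, and the penalty $(1-a^2)h_0$ or $(1-a^2)h_R$. In the null version, a point with $\mu(\supp{\x})<\delta$ has loss at least $1-\delta$. Any other feasible point has penalty $1-a^2$ and, by convexity, loss at least $a^2$. In the planted version, $a\one_R$ is feasible and costs at most:
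\begin{align}
1-s+s(1-a)^2+s(1-a^2)+\delta=1-\frac{s(1-s)}{1+s}+\delta.\label{eq:planted}
\end{align}
By \eqref{eq:silver}, the ratio tends to $(1+\sqrt2)/2$ as $s\to\sqrt2-1$ and $\delta\to0$.
\end{proof}

\subsection{Explicit Instances}
When the number of losses or budgets may grow, neither an oracle nor a nonlinear penalty is needed. We use the following result.

\begin{theorem}[Guruswami and Lee \cite{GL}]\label{thm:GL}
For all integers $Q,k\ge2$ and all $\delta>0$, it is NP-hard to distinguish the following two cases for a $Qk$-uniform hypergraph $(V,E)$:
\begin{itemize}
\item Yes: $V$ has a $k$-coloring in which every edge contains at least $Q-1$ vertices of each color;
\item No: every $S\subseteq V$ with $\mu(S)\ge\delta$ contains an edge.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:np}
For every $\gamma>0$, it is NP-hard to approximate \eqref{eq:RB} with penalty $\lambda\|\x\|_0$ within:
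\begin{enumerate}[label=(\alph*)]
\item $e/(e-1)-\gamma$, for separable least-squares losses and no budget;
\item $4/3-\gamma$, for one affine loss and linear budgets;
\item $(1+\sqrt2)/2-\gamma$, for the loss $\|\x-\one\|_2^2$ and linear budgets.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $Q\ge1/\delta$, and choose $k$ so that $sk$ is an integer for each of the finitely many rational numbers $s$ used below. In the Yes case, any union $S$ of $sk$ color classes satisfies:
\begin{align}
s-\delta\le\frac{|S\cap e|}{|e|}\le s+\delta\quad\text{for all }e\in E.\label{eq:balanced}
\end{align}
Choosing the smallest classes gives $\mu(S)\le s$, and choosing the largest gives $\mu(S)\ge s$.

(a) Fix a large $m$. Let block $j$ be a disjoint union of copies of the hypergraph, with the number of copies proportional to $1/\tau_j$. Disjoint unions preserve both the Yes and the No case. Within block $j$, set $h_j=\mu$ and:
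\begin{align*}
\varphi_j(\y)=\max_{e}\ \avg_{v\in e}(1-\y_v)^2.
\end{align*}
Then $\Psi$ is a maximum of polynomially many separable least-squares losses plus a multiple of $\|\x\|_0$. In the Yes case, \eqref{eq:balanced} with the smallest classes shows that block $j$ is $(1-\tau_j)$-divisible. In the No case, a point with $\mu(\supp{\y})<1-\delta$ vanishes on some edge, so $\varphi_j(\y)=1$ and the block is indivisible. Apply Lemma \ref{lem:layers}, with $m$ large and $\delta$ small.

(b) Minimize $\avg_v\big(1-\x_v+\frac12\,1[\x_v>0]\big)$ subject to $\avg_{v\in e}\x_v\le\frac12+\delta$ for every edge $e$. In the Yes case, take $s=1/2$ and the largest classes. Then $\one_S$ is feasible and costs at most $3/4$. In the No case, let $\x$ be feasible. The set $\{v:\x_v>\frac12+\delta\}$ contains no edge, so it has density below $\delta$. Every other coordinate costs at least $1-\delta$, so $\OPT\ge(1-\delta)^2$.

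(c) Let $a=1/(1+s)$. Minimize $\avg_v\big((1-\x_v)^2+(1-a^2)1[\x_v>0]\big)$ subject to $\avg_{v\in e}\x_v\le a(s+\delta)$ for every edge $e$. In the Yes case, take the largest classes. Then $a\one_S$ is feasible, and as in \eqref{eq:planted} it costs:
\begin{align*}
1-\mu(S)\frac{1-s}{1+s}\le1-\frac{s(1-s)}{1+s}.
\end{align*}
In the No case, all but a $\delta$ fraction of the coordinates of a feasible point are at most $a(s+\delta)$. Such a coordinate costs $1$ if it is zero, and at least $a^2(1-\delta)^2+1-a^2\ge1-2\delta$ otherwise. Hence $\OPT\ge(1-\delta)(1-2\delta)$. Take $s$ close to $\sqrt2-1$ and $\delta$ small, and multiply the objective by $n$.
\end{proof}

\section{Examples and Limitations}
\subsection{Signal Denoising}
Consider the denoising model of \cite[Section 8]{BT}, with loss $\frac12\|\x-\y\|_2^2+\kappa\sum_v(\x_v-\x_{v+1})^2$. Its penalty charges for the size of the support and for the number of intervals in it. The loss is a least-squares loss. Theorem \ref{thm:main} therefore gives a ratio below $1.208$ under any collection of limits on the mass $\sum_{v\in I}\x_v$ or the energy $\sum_{v\in I}\x_v^2$ of windows $I$, which may overlap. If one signal must fit the worst of many recordings under the same limits, the ratio is below $1.582$.

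\subsection{Support Knapsack Constraints}
The other budgets considered in \cite{BT} limit the support itself. These are not convex, and the argument of \cite{SF} rules out any constant ratio for them when the loss is given by a value oracle. To see this, take $\delta=s<1/2$ in the proof of Theorem \ref{thm:oracle}, and let $\hat h$ be the Lov\'asz extension of $h_0$ or $h_R$. The loss $f(\x)=\hat h(\one-\x)$ satisfies Assumption 1, and each of its values is determined by $n$ values of the set function. Let $g=0$ and require $\mu(\supp{\x})\le1-s$. In the null version every feasible point has loss $1$. In the planted version $\one_{V\setminus R}$ has loss $2s$, and $s$ is arbitrarily small.

\subsection{Profit Objectives}
Nonnegativity of the losses is also needed. In Theorem \ref{thm:oracle}(b) with $K=1$, we have $\Phi(0)=2$. The largest feasible saving $\Phi(0)-\Phi(\x)$ is at most $2\delta$ in the null version and at least $1/2-4\delta$ in the planted version. The saving thus admits no constant-factor approximation with polynomially many queries, although the total cost does.

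\section{Conclusions}
Continuous budgets and worst-case losses make submodular model selection intractable to solve exactly, but they cost only a small constant factor. We determined this factor for one loss with any number of budgets, and for any number of losses with at most one budget. In each case an optimal algorithm computes a chain of models and returns an average of its lower part.

Some cases remain open. For fixed $K,L\ge2$ and general losses, our results place the optimal ratio between $\rho_{K+1}$ and $\rho_{K+L}$. For fixed $K\ge2$ and $L\ge1$ with least-squares losses, they place it between $\rho_K$ and $\rho_{K+L}$. We also do not know whether $(1+\sqrt2)/2$ can be improved when there is a single budget and the penalty is $\lambda\|\x\|_0$.

\appendix
\section{Computing a Near-Optimal Random Model}\label{apdx}
This appendix supplies the first step of Lemma \ref{lem:chain}. It is the usual method for solving a zero-sum game from approximate best responses. We refer to \cite{GLS} for the finite-precision implementation of the ellipsoid method.

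\begin{proposition}
With polynomial time and polynomially many solver calls, we can find a feasible random vector with polynomially many values and cost at most $\OPT+\epsilon$.
\end{proposition}
\begin{proof}
Let $\eta=\epsilon/3$ and $M=K(L+1)$. Define $\mathbf a(\x)\in\R^M$, for $j=1,\dots,K$ and $l=1,\dots,L$, by:
\begin{align*}
\mathbf a_{j0}(\x)=f_j(\x)+g(\supp{\x}),\qquad\mathbf a_{jl}(\x)=\mathbf a_{j0}(\x)+U\Big(\frac{W_l(\x)}{B_l}-1\Big).
\end{align*}
All entries have absolute value at most $U^2$. At an optimum of \eqref{eq:RB}, all entries are at most $\OPT$. For $\mathbf w$ in the probability simplex $\Delta\subset\R^M$, minimizing $\mathbf w^T\mathbf a(\x)$ is an instance of \eqref{eq:P}, up to an additive constant. The solver thus returns a point $\x_{\mathbf w}$ with $\mathbf w^T\mathbf a(\x_{\mathbf w})\le\OPT+\eta$.

Run the ellipsoid method in the affine hull of $\Delta$, starting from a unit ball that contains $\Delta$. If the center $\mathbf w$ lies outside $\Delta$, cut with a violated inequality. Otherwise record $\x_{\mathbf w}$ and keep the half-space $\{\mathbf w':(\mathbf w'-\mathbf w)^T\mathbf a(\x_{\mathbf w})\ge0\}$. Stop if all entries of $\mathbf a(\x_{\mathbf w})$ are equal. Otherwise continue until the ellipsoid has smaller volume than a copy of $\Delta$ scaled by $\sigma=\eta/U^2$. This takes $O(M^2\log(M/\sigma))$ steps.

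We claim that for every $\mathbf w^*\in\Delta$, some recorded point $\x$ has $(\mathbf w^*)^T\mathbf a(\x)\le\OPT+3\eta$. This is immediate if we stopped early. If not, some point $\mathbf w'$ of $(1-\sigma)\mathbf w^*+\sigma\Delta$ was cut off. Since $\mathbf w'\in\Delta$, the cut came from a recorded point $\x_{\mathbf w}$, and so $(\mathbf w')^T\mathbf a(\x_{\mathbf w})<\OPT+\eta$. Replacing $\mathbf w'$ by $\mathbf w^*$ changes the left side by at most $2\sigma U^2=2\eta$, which proves the claim.

By the minimax theorem, a linear program now gives a random vector $\X_0$ on the recorded points with $\E\mathbf a_{jl}(\X_0)\le\OPT+\epsilon$ for all $j$ and all $l\ge0$. Let $\nu\ge0$ be the least number with $\E W_l(\X_0)\le(1+\nu)B_l$ for all $l$. The cost of $\X_0$ is then at most $\OPT+\epsilon-U\nu$. Let $\X$ equal $0$ with probability $\nu/(1+\nu)$, and be distributed as $\X_0$ otherwise. It is feasible because $W_l(0)=0$. Its cost exceeds that of $\X_0$ by at most $\nu\,\Phi(0)\le U\nu$.
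\end{proof}
\end{document}
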